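# TAIL PROBABILITIES OF THE INTEGRATED SQUARED ERROR OF MULTIDIMENSIONAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

The weighted integrated squared error of a kernel estimate of a density on $R^d$ is studied for nonrandom bandwidths with $b\to0$ and $nb^d\to\infty$. For a bounded density, a bounded nondegenerate weight and a kernel in $L^1\cap L^2$, the central limit theorem is sharpened to a Cramér expansion of both tails. Suppose in addition that the kernel has compact support, the weight is nonnegative and the density is positive and uniformly continuous. The logarithm of the upper tail is then found to first order at all levels beyond the central limit range, up to any fixed fraction of the largest possible value. Under these further conditions the zone of the Cramér expansion has the best possible order.

*Key words and phrases.* Density estimates, integrated squared error, Cramér series, large deviations, cumulants, Poissonization.

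**1. Introduction.** Suppose that $X_1,\dots,X_n$ is a sample from a distribution $F$ on $R^d$ with density $f$. Given a kernel $w$ and a bandwidth $b=b(n)$, put $w_b(x)=b^{-d}w(x/b)$ and

$$f_n(x)=n^{-1}\sum_{i=1}^n w_b(x-X_i).\tag{1}$$

The only requirement on the bandwidth, in force throughout, is

$$m=b^{-d}\to\infty,\qquad \lambda=nb^d\to\infty.\tag{2}$$

We are concerned with

$$W_n=n\int[f_n(x)-f(x)]^2a(x)\,dx,\qquad \sigma^2=\operatorname{Var}W_n,\qquad T_n=(W_n-EW_n)/\sigma .\tag{3}$$

Following [1], Rosenblatt [11, Theorem 1] showed that $W_n$ is asymptotically normal when $f$ is twice differentiable and $b=o(n^{-2/(8+d)})$. Hall [6] removed the restriction on $b$. These theorems say nothing about the relative accuracy of small significance levels. Our aim is to find how far into the tail the normal approximation extends, and what replaces it afterwards.

The assumptions are the following.

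A1. The kernel $w$ is integrable and square integrable, with $\int w=1$. The functions $f$ and $a$ are bounded and measurable, and $\int a^2f^2>0$.

A2. The kernel vanishes outside $[-\frac12,\frac12]^d$.

A3. The function $a$ is nonnegative and has the same essential supremum on $\{f>0\}$ as on $R^d$. Also $\sup\{|f(y)-f(x)|:a(x)>0,\ |y-x|\le\delta\}\to0$ as $\delta\to0$.

Thus A3 holds for every $a\ge0$ if $f$ is positive and uniformly continuous. With $\bar w_u(x)=w_b(x-u)-Ef_n(x)$, set

$$H(u,v)=\int\bar w_u\bar w_v\,a,\qquad g(u)=2\int\bar w_u\,(Ef_n-f)\,a,\qquad D=n\int g^2f,\tag{4}$$

$$c_k=(2\pi)^{-d}\int|\hat w|^{2k}\int(af)^k,\qquad R_n=\min\Big\{\sigma,\ \big[\sigma\lambda\{1+\log^+(\sigma^2/\lambda)\}^2\big]^{1/3}\Big\}.\tag{5}$$

Here $\hat w(\xi)=\int e^{i\xi\cdot x}w(x)\,dx$. Cumulants are denoted by $\kappa_r$.

THEOREM 1. *Under* A1, $\sigma^2\sim2c_2m+D$. *There are $c>0$ and integers $\bar r\asymp R_n^2$ such that, uniformly for $0\le x\le cR_n$,*

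$$P(T_n\ge x)=[1-\Phi(x)]\,e^{\mathcal L_n(x)}\Big[1+O\Big(\frac{1+x}{R_n}\Big)\Big],\tag{6}$$

*where*

$$\mathcal L_n(x)=\frac{x^2}2-\max_{0\le z\le2x}\Big\{zx-\sum_{r=2}^{\bar r}\frac{\kappa_r(T_n)z^r}{r!}\Big\}=\frac{\kappa_3(T_n)x^3}6+O\Big(\frac{x^4}{\sigma^2}\Big)\tag{7}$$

*and $\kappa_3(T_n)=O(1/\sigma)$. The same holds for $-T_n$.*

COROLLARY 1. *Under* A1, $P(T_n\ge x)/[1-\Phi(x)]\to1$ *whenever $0\le x=o(\sigma^{1/3})$. If $D=o(m)$ and $x\sim\tau m^{1/6}$ with $\tau>0$, the ratio tends to $\exp\{\frac43c_3(2c_2)^{-3/2}\tau^3\}$.*

Three exponents are needed for larger deviations. Put

$$\nu=\|af\|_\infty\|\hat w\|_\infty^2,\qquad\theta_0=1/(2\nu),\qquad\alpha=\|a\|_\infty\int w^2 .$$

Regard $H$ as an integral operator on $L^2(F)$, whose inner product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|$. For $a\ge0$ the series

$$\Lambda(\theta)=\sum_{k\ge2}\frac{c_k(2\theta)^k}{2k},\qquad\Gamma_n(\theta)=\frac{n\theta^2}2\sum_{k\ge0}(2\theta)^k(g,H^kg)\tag{8}$$

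have nonnegative coefficients. Let

$$I(y)=\sup_{0\le\theta<\theta_0}\{\theta y-\Lambda(\theta)\},\qquad K_n(y)=\sup_{0\le\theta<\theta_0}\{\theta y-\Gamma_n(\theta)\}.\tag{9}$$

Finally let $h(z)=(1+z)\log(1+z)-z$, and let $\mathcal X$ be the set of common Lebesgue points of $f$ and $a$ at which $f>0$. Define

$$J(y)=\inf\Big\{\sum_if(x_i)\int h(\gamma_i)\ :\ \sum_ia(x_i)f(x_i)^2\int(w*\gamma_i)^2\ge y\Big\}.\tag{10}$$

The infimum is over finite families of points $x_i\in\mathcal X$ and bounded, compactly supported functions $\gamma_i\ge-1$.

THEOREM 2. *Assume* A1, A2, A3. *If $t=t(n)$ satisfies $t/\sigma\to\infty$ and $\limsup t/(nm)<\alpha$, then*

$$-\log P(W_n-EW_n\ge t)\sim\rho_n(t):=\min_{\substack{t_1+t_2+t_3=t\\ t_i\ge0}}\Big\{mI\Big(\frac{t_1}m\Big)+\lambda J\Big(\frac{t_2}\lambda\Big)+K_n(t_3)\Big\}.\tag{11}$$

Since $W_n\le(\alpha+o(1))nm$ always, the constant $\alpha$ in the hypothesis cannot be increased. The three terms in (11) are the costs of enlarging the fluctuations everywhere, of distorting the sample in a few regions of diameter $O(b)$, and of reinforcing the bias.

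COROLLARY 2. *Assume* A1, A2, A3.

(i) *There is a constant $C$ such that $P(T_n\ge x)\ge e^{-x^2/4}$ for $x=CR_n$ and large $n$.*

(ii) *Suppose that $\lambda=o(\sigma^2)$, and put $x_n^*=\{3\sigma\lambda\log^2(\sigma^2/\lambda)/(8\alpha)\}^{1/3}$. If $x/x_n^*\to\tau\in(0,\infty)$, then*

$$\frac{-\log P(T_n\ge x)}{x^2/2}\to\min_{0\le z\le1}\Big\{(1-z)^2+\Big(\frac{32z}{27\tau^3}\Big)^{1/2}\Big\}.\tag{12}$$

*The limit is $1$ if and only if $\tau\le1$.*

By Theorem 1 the normal exponent $x^2/2$ is correct for $1\ll x=o(R_n)$. Part (i) shows that the order of $R_n$ cannot be improved, for any bandwidth sequence satisfying (2).

The closest results known to us for this statistic are those of Giné and Mason [5]. They treat $d=1$ by strong approximation and obtain the moderate deviations needed for a law of the iterated logarithm. The inequality of [4] bounds the whole tail, but with unspecified constants in the exponent. Schulte and Thäle [13] obtain Cramér expansions from cumulant bounds for $U$-statistics of a Poisson process. Their theorems do not cover a fixed sample size, and they show by an example that their zone can fall short by a logarithmic factor. Lemma 2 below deals with both points for $W_n$. Normal zones for Pearson's statistic are given in [7] and [14]. Transitions like (12) were found by Nagaev [8] for independent summands with Weibull tails. Chatterjee and Harel [2] established the clustering mechanism for edge counts of random geometric graphs.

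**2. Proofs.** Theorem 1 is proved under headings A and B, and Theorem 2 under C to G. The letters $c,C$ denote positive constants independent of $n$, and inequalities are asserted for large $n$. We pass freely to subsequences, since it suffices to prove a limit relation along some subsequence of any given one.

With $B=n\int(Ef_n-f)^2a$,

$$W_n-B=n^{-1}\sum_{i,j}H(X_i,X_j)+\sum_ig(X_i).\tag{13}$$

Both $H$ and $g$ have $F$-mean zero in each variable.

LEMMA 1. *Under* A1,

$$|H|\le Cm,\qquad\sup_u\int|H(u,v)|f(v)\,dv\le C,\qquad|g|\le C,\tag{14}$$

$$E\,H(X_1,X_2)H(X_2,X_3)\cdots H(X_k,X_1)=mc_k+o(m),\qquad k=2,3.\tag{15}$$

*Moreover $\sigma^2\sim2c_2m+D=O(n)$.*

Let $H_0(u,v)=\int w_b(x-u)w_b(x-v)a(x)\,dx$. This kernel satisfies the first two bounds in (14), by the Schwarz inequality and Fubini's theorem. Since $H$ is $H_0$ centered in each variable, $H-H_0$ is bounded. Also $g$ is bounded because $Ef_n-f$ is. This gives (14).

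Replacing $H$ by $H_0$ changes (15) by $O(1)$. After a change of variables the expectation then becomes

$$m\int\Omega(z)\int\prod_{i=1}^ka(x+bz_i)f(x+bz_{k+i})\,dx\,dz_2\cdots dz_{2k},\qquad z_1=0 .$$

Here $\Omega$ is a cyclic product of $2k$ factors $w$. It is integrable, with integral $(2\pi)^{-d}\int|\hat w|^{2k}$. The inner integral is bounded and tends to $\int(af)^k$ by continuity of translation. This proves (15). Finally,

$$\sigma^2=2(1-n^{-1})EH(X_1,X_2)^2+n\operatorname{Var}\{g(X_1)+H(X_1,X_1)/n\},$$

and $n\operatorname{Var}\{H(X_1,X_1)/n\}\le Cm/\lambda=o(m)$.

A. *Cumulants for a fixed sample size.* Let $\omega(y)=\max\{1,\ y(2+\log^+y)^{-2}\}$. This function is nondecreasing.

LEMMA 2. *Under* A1 *there is a constant $C$ such that*

$$|\kappa_r(W_n)|\le C^r\,r!\,\sigma^2\,\omega(r/\lambda)^r,\qquad 2\le r\le n.\tag{16}$$

*If $D=o(m)$, then $\kappa_3(W_n)=8c_3m+o(m)$.*

Expand the $r$th power of (13). Each factor is an *edge* $H$, with two ends, or a *leg* $g$, with one. A *diagram* $\pi$ records these choices and partitions the ends into *vertices*, according to which sample indices coincide. Suppose it has $k$ edges and $v$ vertices. Its contribution to the moment is $n^{-k}n(n-1)\cdots(n-v+1)M(\pi)$, where $M(\pi)$ is the integral of the product against $F^v$. A vertex with only one end makes $M(\pi)$ zero. We discard such diagrams, so that $v\le r$.

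Order the vertices by their first ends. Then

$$n(n-1)\cdots(n-v+1)=n^v\sum_{\mathcal F}(-1/n)^{|\mathcal F|},$$

where $\mathcal F$ runs over the sets of *links* in which each vertex is linked to at most one earlier vertex. The weight $n^{v-k}M(\pi)(-1/n)^{|\mathcal F|}$ is multiplicative over the components formed by edges and links together, and these components can be chosen independently of each other. The relation between moments and cumulants therefore gives

$$\kappa_r(W_n-B)=\sum_{(\pi,\mathcal F)\ \text{connected}}n^{v-k}M(\pi)(-1/n)^{|\mathcal F|}.\tag{17}$$

Suppose first that $\pi$ itself is connected. If $k\ge v$, integrate along a spanning tree and bound the other factors by (14). This gives $n^{v-k}|M(\pi)|\le C^rm\lambda^{v-k}$. If $k=v-1$, the diagram is a tree with at least two legs. Use $2|g(u)g(u')|\le g(u)^2+g(u')^2$ and root the tree at the squared factor. This gives $n|M(\pi)|\le C^rD$.

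There are at most $2^rv^{r+k}/v!$ diagrams with given $k$ and $v$. The connected ones thus have total absolute weight at most

$$C^r\sigma^2v^r(v/\lambda)^{(k-v)^+}.$$

If $v\le\lambda$ or $k<v$, this is at most $C^r\sigma^2r^r$. If $\lambda<v\le k$, put $l=2+\log(r/\lambda)$. Since $(r/v)^v\le e^r$,

$$v^r(v/\lambda)^{r-v}\le e^{3r}\lambda^{-r}v^{2r}e^{-vl}\le e^{3r}\lambda^{-r}(r/l)^{2r}\le e^{3r}r^r\omega(r/\lambda)^r .$$

Hence the sum $A_r$ of $n^{v-k}|M(\pi)|$ over connected diagrams satisfies $A_r\le C^rr!\,\sigma^2\omega(r/\lambda)^r$.

If $\pi$ has $p$ components, a connected pair $(\pi,\mathcal F)$ has at least $p-1$ links. For $r\le n$ the sum of $n^{-|\mathcal F|}$ over such $\mathcal F$ is at most

$$\sum_{i\ge p-1}\frac{(r^2/n)^i}{i!}\le\frac{(r^2/n)^{p-1}}{(p-1)!}e^{r}\le e^{2r}(r/n)^{p-1}.$$

It follows that

$$|\kappa_r(W_n)|\le e^{2r}\sum_{p}\Big(\frac rn\Big)^{p-1}\frac{r!}{p!}\sum_{r_1+\dots+r_p=r}\prod_i\frac{A_{r_i}}{r_i!}\le C^rr!\,\sigma^2\omega(r/\lambda)^r\sum_{p\ge1}\frac{(r\sigma^2/n)^{p-1}}{p!}.$$

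The last sum is at most $e^{Cr}$, which proves (16).

Now let $r=3$ and $D=o(m)$. Terms of (17) with a link contribute $O(m/\lambda)$, as do connected diagrams with $k>v$. Trees contribute $O(D)$. Connected diagrams with $k=v$ and a leg contribute $O(m\|g\|)=o(m)$. Only the eight triangles remain, and (15) applies to them.

B. *The Cramér expansion.* We use a lemma of Rudzkis, Saulis and Statulevičius [12], in the form of [3, Theorem 2.2]. Let $T$ have mean $0$ and variance $1$. Suppose that $|\kappa_r(T)|\le(r-2)!\,\Delta^{2-r}$ for $3\le r\le\bar r+2$, where $\bar r$ is even and $\bar r\le2\Delta^2$. Then for $0\le x\le\bar r^{1/2}/(6e^{1/2})$,

$$P(T\ge x)=[1-\Phi(x)]\exp\{x^2/2-zx+\varphi(z)\}\,[1+O((1+x)\bar r^{-1/2})].$$

Here $\varphi(z)=\sum_{r=2}^{\bar r}\kappa_r(T)z^r/r!$, the number $z$ is the root near zero of $\varphi'(z)=x$, and the implied constant is absolute.

Since $\omega(r/\lambda)\le r$, Lemma 2 gives

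$$|\kappa_r(T_n)|\le(r-2)!\,\{C_0\,\omega(r/\lambda)/\sigma\}^{r-2},\qquad3\le r\le n.\tag{18}$$

Put $y=\sigma^2/\lambda$ and $l=1+\log^+y$. Then $R_n^2/\lambda\le y^{1/3}l^{4/3}$, and so $\omega(R_n^2/\lambda)\le\max(1,9y^{1/3}l^{-2/3})$. It follows that $R_n\,\omega(R_n^2/\lambda)\le9\sigma$. The lemma therefore applies to $\pm T_n$ with $\Delta=R_n/(9C_0)$ and $\bar r\sim\delta R_n^2$, if $\delta$ is small. As $\frac12\le\varphi''\le\frac32$ on $[0,\Delta/3]$, the root $z$ is the maximizer in (7) when $c$ is small. This proves (6).

For $0\le z\le\Delta/3$ and $r\ge4$, (18) bounds the $r$th term of $\varphi$ by $C2^{-r}z^4/\sigma^2$. Thus

$$\varphi(z)=z^2/2+\kappa_3(T_n)z^3/6+O(z^4/\sigma^2),\qquad \kappa_3(T_n)=O(1/\sigma),$$

and (7) follows. Theorem 1 is proved. Corollary 1 follows from $\sigma^{1/3}=o(R_n)$ and the last assertion of Lemma 2.

C. *Blocks and Poissonization.* From now on A1, A2, A3 are assumed. The sampling density must be allowed to vary slightly. Let $\tilde f=(1+\phi)f$ be a probability density, where $\phi=\phi_n$ and $\sup|\phi|\to0$. The symbols $\tilde F,\tilde P,\tilde E$ refer to a sample of size $n$ from $\tilde f$.

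Let $N$ be the counting measure of the sample, so that $f_n=n^{-1}w_b*N$. Under $P^*$, let $N$ instead be a Poisson process of intensity $n\tilde f$. The variable $n\int(f_n-w_b*\tilde f)^2a$ has mean

$$\int H_0(u,u)\tilde f(u)\,du+O(1)\tag{19}$$

under both $\tilde P$ and $P^*$. Write $\tilde W$ for this variable minus its $\tilde P$-mean.

Fix an integer $L\ge3$ and a shift $z\in\{0,\dots,L-1\}^d$. For $j\in Z^d$, the $j$th *block*, *window* and *core* are the images of $[0,L)^d$, $[\frac12,L-\frac12)^d$ and $[1,L-1)^d$ under $u\mapsto b(Lj+z+u)$. Set

$$V_j=n\int_{\text{core }j}(f_n-w_b*\tilde f)^2a,\qquad S=S_z=\sum_j(V_j-E^*V_j),\qquad q_j=m\tilde F(\text{block }j).$$

Then $q_j\le CL^d$ and $\sum q_j=m$. Every point lies in a core for exactly $(L-2)^d$ shifts, so

$$\sum_zS_z=(L-2)^d\{\tilde W+O(1)\}.\tag{20}$$

The variable $V_j$ depends only on the points in the $j$th window. Let $G$ be the union of the windows. By the Riemann–Lebesgue lemma, the $\tilde F$-measure of a periodic set of this kind tends to the fraction of space it occupies. In particular $\tilde F(G^c)\to1-(1-1/L)^d>0$.

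On events determined by the points in $G$, the density of $\tilde P$ with respect to $P^*$ is $P^*(N(G^c)=n-k)/P^*(N(R^d)=n)$, evaluated at $k=N(G)$. With $\Xi=N(G)-n\tilde F(G)$, Stirling's formula gives

$$\frac{d\tilde P}{dP^*}\le C,\qquad\text{and}\qquad\frac{d\tilde P}{dP^*}\ge c\,e^{-C\Xi^2/n}\quad\text{if }|\Xi|\le cn.\tag{21}$$

The constants may depend on $L$.

Given $\eta>0$, for large $n$ every block on which $a$ is not almost everywhere zero admits a point $x\in\mathcal X$ such that

$$\tilde f\le(1+\eta)f(x),\qquad a\le(1+\eta)a(x)\qquad\text{a.e. on the block.}\tag{22}$$

To see this, fix $x_0\in\mathcal X$ with $(1+\eta)a(x_0)\ge\|a\|_\infty$. This point serves if $f\le f(x_0)$ on the block. On the remaining blocks, A3 shows that the ratio of the supremum of $f$ to its infimum tends to $1$ uniformly. There one takes a point of the block at which $a$ is near its essential supremum on the block.

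LEMMA 3. *Let $\theta_1<\theta_0$. The operators $(1-2\theta H)^{-1}$, $0\le\theta\le\theta_1$, are uniformly bounded on $L^2(F)$. The functions $\chi_\theta=(1-2\theta H)^{-1}g$ have mean zero, and $\sup_{\theta\le\theta_1}\sup|\chi_\theta|\to0$.*

We have $(\chi,H_0\chi)=\int[w_b*(\chi f)]^2a$. By (22) and Parseval's relation, the integral over a core is at most $(1+\eta)^2\nu\int_{\text{block}}\chi^2f$. Sum over blocks and shifts, and let $L\to\infty$, $\eta\to0$. This gives $\|H\|\le\|H_0\|\le\nu+o(1)$, and with it the first assertion.

The equation $\chi_\theta=g+2\theta H\chi_\theta$ shows that $\chi_\theta$ has mean zero. It also shows that $\chi_\theta=\sum_k(2\theta H_0)^k(g-g_0)$, with a constant $g_0=O(\|g\|)$. For bounded $\chi$, the value $H_0^k\chi(u)$ depends only on $\chi$ in a cube of side $2kb$ about $u$. Since $\|H_0(u,\cdot)\|\le Cm^{1/2}$,

$$|H_0^k\chi(u)|\le Ck^{d/2}\|H_0\|^{k-1}\sup|\chi| .$$

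Hence $\sup|\chi_\theta|\le C\sup|g|\le C\sup|a(Ef_n-f)|$, which tends to zero by A2 and A3.

D. *The three exponents.* Call the two sums in (10) the *cost* and the *gain* of a family.

LEMMA 4. *The function $J$ is nondecreasing and subadditive, $J(y)\le\theta_0y$, and*

$$J(y)\sim\theta_0y\quad(y\to0),\qquad J(y)\sim\tfrac12(y/\alpha)^{1/2}\log y\quad(y\to\infty).\tag{23}$$

*Let $y_n>0$ converge in $[0,\infty]$ and let $\eta>0$. Then there are a fixed family $(x_i,\gamma_i)$ and numbers $\mu_n\asymp y_n^{1/2}$ such that, for large $n$, $(x_i,\mu_n\gamma_i)$ has gain at least $y_n$ and cost at most $(1+\eta)J(y_n)$.*

Monotonicity is clear, and subadditivity follows by joining families. Choose $x,\gamma$ with $a(x)f(x)\int(w*\gamma)^2/\int\gamma^2$ near $\nu$. As $\mu\to0$, the ratio of cost to gain for $(x,\mu\gamma)$ tends to a number near $\theta_0$. With subadditivity this gives $J(y)\le\theta_0y$, so $J$ is continuous.

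Next choose $x$ and a concentrated probability density $\gamma$ with $a(x)\int(w*\gamma)^2$ near $\alpha$. As $\mu\to\infty$, the cost of $(x,\mu\gamma)$ is asymptotic to $f(x)\mu\log\mu$. This gives the upper bound at infinity.

For the lower bounds fix $M>0$. We have $h(z)\ge z^2/\{2(1+M)\}$ for $-1\le z\le M$, and $h(z)\ge zh(M)/M$ for $z>M$. Split each $\gamma_i$ accordingly. Apply Minkowski's inequality, with Parseval's relation for the first part and $\|w*\gamma\|_2\le\|w\|_2\|\gamma\|_1$ for the second. The result is

$$y^{1/2}\le\{2\nu(1+M)J(y)\}^{1/2}+\alpha^{1/2}MJ(y)/h(M).$$

Take $M$ small and fixed as $y\to0$, and $M=y^{1/2}/\log^2y$ as $y\to\infty$. This proves (23).

The two families above prove the last assertion when $y_n$ tends to $0$ or $\infty$. Otherwise it follows from continuity, with $\mu_n=1$. The lemma is proved.

Write $\psi(v)=\lambda J(v/\lambda)$, and let $\rho_n^0$ be the minimum in (11) with $t_3=0$. By Lemma 4, $J(y)\asymp h(y^{1/2})$ on $(0,\infty)$. Hence for $0<\varepsilon\le1$,

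$$\psi(v)\ge c\min\{v,(\lambda v)^{1/2}\},\qquad\psi(\varepsilon v)\le C\varepsilon^{1/2}\psi(v).\tag{24}$$

The series (8) begin with $\theta^2$ and have nonnegative coefficients. Therefore $\theta\Lambda'\ge2\Lambda$ and $I(sy)\le s^2I(y)$ for $s\ge1$, and likewise for $\Gamma_n$ and $K_n$. Each of the nondecreasing functions $\varrho=\psi,\rho_n^0,\rho_n$ thus satisfies

$$\varrho((1+\varepsilon)t)\le(1+C\varepsilon^{1/2})\varrho(t).\tag{25}$$

Let $\Theta_n(y)=\min_{t_1+t_3=y}\{mI(t_1/m)+K_n(t_3)\}$. By Lemma 3, on $[0,\theta_1]$ we have $D\le\Gamma_n''\le CD$ and

$$m\Lambda(\theta)+\Gamma_n(\theta)=\tfrac12(2c_2m+D)\theta^2\{1+O(\theta)\}.$$

Also

$$\theta y-m\Lambda(\theta)-\Gamma_n(\theta)\le\Theta_n(y)\le\min\{\theta_0y,\ y^2/(4c_2m+2D)\}.$$

Consequently $\Theta_n(y)\asymp y^2/(\sigma^2+y)$, and

$$\Theta_n(y)\sim\frac{y^2}{2\sigma^2}\quad\text{if }y=o(\sigma^2),\qquad\Theta_n(y)\sim\theta_0y\quad\text{if }y/\sigma^2\to\infty.\tag{26}$$

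In particular, if $t/\sigma\to\infty$, then

$$\rho_n(t)\to\infty,\qquad\rho_n(t)\le C\bar\rho,\qquad\text{where }\bar\rho=t^2/(\sigma^2+t).\tag{27}$$

Similarly $\rho_n^0(t)\to\infty$ if $t^2/m\to\infty$.

We shall use Bernstein's inequality in the following form. If $\sup|\chi|\to0$ and $n\int\chi^2\tilde f\le\delta(\sigma^2+t)$, with $\delta$ and $\eta$ fixed, then

$$\tilde P\Big(\Big|\sum_i[\chi(X_i)-\tilde E\chi(X_i)]\Big|>\eta t\Big)\le2\exp\{-\eta^2\bar\rho/(3\delta)\}.\tag{28}$$

E. *A single block.* In this subsection $L$ is fixed. Let $f_j,a_j$ be $\tilde f,a$ in the coordinates $u\in[0,L)^d$ of the $j$th block. Then $V_j=\|Z_j\|_2^2$, where

$$Z_j=\lambda^{-1/2}\int k_u\,\{N(du)-\lambda f_j(u)\,du\},\qquad k_u=a_j^{1/2}\,w(\cdot-u)\in L^2([1,L-1)^d).$$

The integral extends over the window, and $\|k_u\|_2^2\le\alpha$.

Pinelis [10, Theorem 3.4] proved the following inequality. If independent centered vectors in a separable Hilbert space have norms at most $A$ and total second moment at most $s^2$, then the norm of their sum exceeds $r$ with probability at most $2\exp\{-(s/A)^2h(Ar/s^2)\}$. Approximate the Poisson process by binomial ones. For any integral $Z$ of the above form with $\|k_u\|_2\le\beta$, and any $q\ge q_j$, one obtains

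$$P^*(\|Z\|_2>r)\le2\exp\{-\lambda q\,h(r/(\beta q\lambda^{1/2}))\}.\tag{29}$$

LEMMA 5. *Let $0<\varepsilon<\frac14$ and $U_j=(V_j+V_j^2)\exp\{(1-\varepsilon)\psi(V_j)\}$. For some $p>1$, uniformly in $j$,*

$$E^*U_j\le Cq_j,\qquad\{E^*[U_j^p;V_j>1]\}^{1/p}\le Cq_j .$$

We may suppose that (22) holds, since otherwise $V_j=0$. Let $\varphi$ be a unit vector, $l(u)=\langle k_u,\varphi\rangle$ and $y=v/\lambda$. If the event $\langle Z_j,\varphi\rangle>v^{1/2}$ has positive probability, there is an $s>0$ with $\int l(e^{sl}-1)f_j=y^{1/2}$. The exponential Chebyshev inequality bounds the probability by $\exp\{-\lambda\int h(e^{sl}-1)f_j\}$.

With $x$ as in (22), put $\gamma=(e^{sl}-1)f_j/\{(1+\eta)f(x)\}$. Then $\gamma\ge-1$, and convexity gives $f(x)\int h(\gamma)\le\int h(e^{sl}-1)f_j$. Further,

$$y^{1/2}=(1+\eta)f(x)\langle a_j^{1/2}w*\gamma,\varphi\rangle\le(1+\eta)^{3/2}a(x)^{1/2}f(x)\|w*\gamma\|_2 .$$

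By the definition of $J$,

$$P^*(\langle Z_j,\varphi\rangle>v^{1/2})\le\exp\{-\psi(v/(1+\eta)^3)\}.\tag{30}$$

The translates $w(\cdot-u)$, $u\in[0,L]^d$, form a compact set in $L^2$. Given $\beta>0$, all the $k_u$ therefore lie within $\beta$ of a subspace whose dimension is bounded independently of $n$ and $j$. Apply (30) to a finite net of unit vectors in that subspace. It shows that the projection of $Z_j$ has norm above $(1-\eta)v^{1/2}$ with probability at most $C\exp\{-\psi((1-\eta)^4(1+\eta)^{-3}v)\}$.

Apply (29) to the orthogonal component, with $q$ a constant. For small $\beta$, its norm exceeds $\eta v^{1/2}$ with probability at most $2\exp\{-(\eta/\beta)\lambda h(y^{1/2})\}\le2e^{-\psi(v)}$. Taking $\eta$ small and using (25), we get

$$P^*(V_j>v)\le C\exp\{-(1-\varepsilon/2)\psi(v)\}.$$

Now $\psi(v+1)\le\psi(v)+\theta_0$, and $\psi(v)\ge cv^{1/2}$ for $v\ge1$. Summing over integers $v$ gives $E^*U_j^{p^2}\le C$ for $p>1$ near $1$.

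Next use (29) with $q=q_j$, together with $h(z)\ge\frac12z\log(1+z)$. With $s=(\lambda/\alpha)^{1/2}$ this gives

$$P^*(V_j>1)\le2\{1+1/(\alpha q_js)\}^{-s/2}.$$

The right side decreases in $s$, and $s\to\infty$. It is therefore $O(q_j^k)$ for each fixed $k$. Hölder's inequality now gives the second assertion. The first follows from it and from $E^*V_j\le\alpha q_j$. The lemma is proved.

Let $T_L$ be the operator on $L^2([1,L-1)^d)$ with kernel $\int w(y-u)w(y'-u)\,du$. Define $\Lambda_L$ as in (8), with $L^{-d}\operatorname{tr}T_L^k\int(af)^k$ in place of $c_k$. Since $w$ has compact support, $L^{-d}\operatorname{tr}T_L^k\to(2\pi)^{-d}\int|\hat w|^{2k}$. Also $L^{-d}\operatorname{tr}T_L^k\le\|w\|_2^2\|\hat w\|_\infty^{2k-2}$. Hence for $\theta_1<\theta_0$,

$$\Lambda_L''/\Lambda''\to1\quad\text{uniformly on }[0,\theta_1]\text{ as }L\to\infty.\tag{31}$$

LEMMA 6. *Given $0<\varepsilon<\frac14$ and $M>0$, there is a $\delta>0$ with the following property. Let $t^2/m\to\infty$ and*

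$$0<\theta\le(1-2\varepsilon)\min\{\theta_0,\ M\psi(t)/t\}.$$

*Put $V_j'=V_j1\{V_j\le\delta t\}$. Let $Q$ be the product law whose density with respect to $P^*$ in the $j$th window is proportional to $e^{\theta V_j'}$. Then*

$$\sum_j\log E^*e^{\theta(V_j'-E^*V_j')}=m\Lambda_L(\theta)+o(m\theta^2),\tag{32}$$

$$\sum_j(E_QV_j'-E^*V_j')=m\Lambda_L'(\theta)+o(m\theta),\qquad\sum_j\operatorname{Var}_QV_j'=O(m).\tag{33}$$

*Suppose also that $\sup|\chi|\to0$. Put $\xi_j=\int_{\text{window }j}\chi\,(dN-n\,d\tilde F)$, $s_j=E^*\xi_j^2$ and $\bar s=m+\sum s_j$. Then*

$$\sum_j|E_Q\xi_j|=o(\theta(m\bar s)^{1/2}),\qquad\sum_j\operatorname{Var}_Q\xi_j=O(\bar s).\tag{34}$$

Choose $y_0$ so that $J(y)\ge(1-\varepsilon)\theta_0y$ for $y\le y_0$. For $\lambda y_0\le v\le t$, (23) gives $\psi(t)/t\le C(v/t)^{1/4}\psi(v)/v$. So for small $\delta$ we have $\theta v\le(1-\varepsilon)\psi(v)$ for all $v\le\delta t$. With $\zeta_j=(e^{\theta V_j'}-1)/\theta$, the variables $\zeta_j$, $V_j'\zeta_j$ and $V_j'^2e^{\theta V_j'}$ are then all at most $U_j$.

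By Lemma 5 these variables are uniformly integrable. The same lemma shows that the summands in (32) and in the two sums of (33) are $O(\theta^2q_j)$, $O(\theta q_j)$ and $O(q_j)$ respectively.

We may assume that $\theta$ converges. Let $x\in\mathcal X$, and let $j(x)$ index the block containing $x$. Then $f_{j(x)}\to f(x)$ and $a_{j(x)}\to a(x)$, boundedly and in $L^1$. The covariance of $Z_{j(x)}$ therefore converges in trace norm to $a(x)f(x)T_L$, and its jumps tend to zero. Thus $Z_{j(x)}$ converges in law to a centered Gaussian vector $Z$, for which

$$\log E\,e^{\theta(\|Z\|_2^2-E\|Z\|_2^2)}=\sum_{k\ge2}\frac{\{2\theta a(x)f(x)\}^k\operatorname{tr}T_L^k}{2k}.$$

If $|y_j|\le Cq_j$ and $y_{j(x)}\to y(x)$ on $\mathcal X$, bounded convergence gives

$$m^{-1}\sum_jy_j=\int\frac{y_{j(x)}}{q_{j(x)}}\,\tilde f(x)\,dx\to L^{-d}\int_{\mathcal X}y(x)\,dx.\tag{35}$$

Applied to the summands divided by $\theta^2$ and by $\theta$, this proves (32) and (33).

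Each moment of $\xi_j/(1+s_j)^{1/2}$ is bounded. Splitting at $V_j=1$ and using Lemma 5, we get $E^*\xi_j^2U_j\le C(q_j+s_j)$. This gives the variance bound in (34). By the Schwarz inequality it also gives

$$y_j:=(E^*\xi_j\zeta_j)^2/(q_j+s_j)\le Cq_j .$$

For $j=j(x)$, every limit law of $(Z_j,\ \xi_j/(q_j+s_j)^{1/2})$ is centered Gaussian, hence symmetric. Since $\zeta_j$ is an even function of $Z_j$, uniform integrability gives $y_{j(x)}\to0$. By (35), $\sum y_j=o(m)$. Finally $|E_Q\xi_j|\le\theta|E^*\xi_j\zeta_j|$, and the Schwarz inequality completes the proof of (34).

F. *Sums over blocks.*

LEMMA 7. *If $t^2/m\to\infty$, then $\tilde P(\tilde W\ge t)\le\exp\{-(1+o(1))\rho_n^0(t)\}$.*

Let $1/\varepsilon$ be a large integer, let $M=2/\varepsilon$, and take $L$ large. Put $S''=\sum(V_j-V_j')$ and $S'=S-S''$. For $\theta$ as in Lemma 6, or $\theta=0$, Lemma 5 gives

$$E^*\exp\{\theta(V_j'-E^*V_j)+(1-\varepsilon)\psi(V_j-V_j')\}\le E^*e^{\theta(V_j'-E^*V_j')}+Cq_j/t^2 .$$

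The first term on the right is at least $1$. By subadditivity of $\psi$, (31) and (32),

$$E^*\exp\{\theta S'+(1-\varepsilon)\psi(S'')\}\le2\exp\{(1+\varepsilon)m\Lambda(\theta)\}.\tag{36}$$

The event $S\ge t$ is covered by $\{S''\ge(1-\varepsilon)t\}$ and at most $1/\varepsilon$ events $\{S'\ge t_1,\ S''\ge t_2\}$, where $t_1\ge\varepsilon t$ and $t_1+t_2=(1-\varepsilon)t$. For the first event use (36) with $\theta=0$. For the others take $\theta=(1-2\varepsilon)\vartheta$, so that

$$\theta t_1-(1+\varepsilon)m\Lambda(\theta)\ge(1-2\varepsilon)\{\vartheta t_1-m\Lambda(\vartheta)\}.$$

Maximize the expression in braces over $\vartheta<\min\{\theta_0,M\psi(t)/t\}$. Either the supremum is $mI(t_1/m)$, or the expression is still increasing at $\vartheta=M\psi(t)/t<\theta_0$. In the latter case its value there is at least $\vartheta t_1/2\ge\psi(t)$, because $2\Lambda\le\vartheta\Lambda'$. In both cases

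$$P^*(S\ge t)\le C\exp\{-(1-2\varepsilon)\rho_n^0((1-\varepsilon)t)\}.$$

By (21) the same bound holds for $\tilde P$. By (20), if $L$ is large, $\tilde W\ge t$ implies $S_z\ge(1-\varepsilon)t$ for one of the $L^d$ shifts. The lemma follows from (25).

LEMMA 8. *Let $t/\sigma\to\infty$, $t=o(nm)$ and $\rho=\rho_n(t)$. Let each of $t_1,t_2$ be either zero or of exact order $t$. Suppose that $t_1=m\Lambda'(\vartheta)$ with $\vartheta\le\theta_1<\theta_0$, and that $mI(t_1/m)+\psi(t_2)\le2\rho$. Let $\sup|\chi|\to0$ and $n\int\chi^2\tilde f=O(\sigma^2)$. Then for every $\eta>0$ and large $n$,*

$$\tilde P\Big(\tilde W\ge t_1+t_2-\eta t,\ \Big|\sum_i[\chi(X_i)-\tilde E\chi(X_i)]\Big|\le\eta t\Big)\ge e^{-mI(t_1/m)-\psi(t_2)-\eta\rho}.\tag{37}$$

We may assume that $t/\lambda$ and $t_2/\lambda$ converge in $[0,\infty]$. Let $\eta'$ be small compared with $\eta$. If $t_2>0$, take the family $(x_i,\mu\gamma_i)$ of Lemma 4 for $y_n=t_2/\lambda$ and $\eta'$. Take $L$ large, and translate the $\gamma_i$ so that $\gamma_i$ and $w*\gamma_i$ are supported in $[1,L-1)^d$. By averaging, the shift can be chosen so that $n\int_{G^c}\chi^2\tilde f\le C\sigma^2/L$, with $C$ independent of $L$.

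For each $i$ choose a separate *special* block on which $f_j\to f(x_i)$ and $a_j\to a(x_i)$ in $L^1$, and for which $s_j=o(\sigma^2)$. This is possible because at least half of the $l$ blocks nearest to $x_i$ have $s_j\le C\sigma^2/l$, and $l$ may tend to infinity slowly.

Define a product law $Q$ on the windows as follows. In the $i$th special window multiply the Poisson intensity by $1+\mu\gamma_i$. In the others use the law of Lemma 6 with parameter $\vartheta$, or $P^*$ if $t_1=0$. That lemma applies for suitable $\varepsilon$ and $M$, since

$$cm\vartheta^2\le\vartheta t_1\le2mI(t_1/m)\le4\rho\le4\psi(t).\tag{38}$$

The relative entropy of $Q$ with respect to $P^*$ in a special window is $\lambda\int h(\mu\gamma_i)f_j$. Note that $h(\mu\gamma_i)\le Ch(\mu)$ and $\lambda h(\mu)\asymp\psi(t_2)$. With (31)–(33), the total relative entropy is therefore at most

$$(1+2\eta')\{mI(t_1/m)+\psi(t_2)\}.\tag{39}$$

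We now examine $S$, $\sum\xi_j$ and $\Xi$ under $Q$.

In the $i$th special block the mean of $Z_j$ has squared norm $\lambda\mu^2\{a(x_i)f(x_i)^2\|w*\gamma_i\|_2^2+o(1)\}$, and its total variance is $O(1+\mu)=o(t)$. For the other blocks use (33) and $\sum E^*(V_j-V_j')\le Cm/t=o(t)$. Together these give

$$S\ge(1-\eta')t_1+t_2-o_Q(t).$$

By (27) and (38), $\vartheta m^{1/2}\sigma=O(t)$. So by (34) the nonspecial blocks contribute $o_Q(t)$ to $\sum\xi_j$. In a special block

$$(E_Q\xi_j)^2\le Cts_j,\qquad \operatorname{Var}_Q\xi_j\le C(1+\mu)s_j\le Cts_j ,$$

and it is enough to show that $s_j=o(t)$. If $t/\lambda\to\infty$, this holds because $s_j=O(\lambda)$. Otherwise $t\le C\psi(t_2)\le Ct^2/\sigma^2$, so that $s_j=o(\sigma^2)=o(t)$. Hence $\sum\xi_j=o_Q(t)$.

For $\Xi$, apply (34) with the constant function $\lambda^{-1/2}$ in place of $\chi$. The special blocks contribute $O_Q((\lambda t_2)^{1/2})$. Thus

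$$\Xi^2/n=o(m\vartheta^2)+O_Q(1+t_2/m).$$

By (24), (38) and $t=o(nm)$, this is both $o_Q(\rho)$ and $o_Q(n)$.

We thus have events $\mathcal E$, determined by the points in $G$, with $Q(\mathcal E)\to1$. On them $S\ge t_1+t_2-\eta t/2$ and $|\sum\xi_j|\le\eta t/2$, and the density in (21) is at least $e^{-o(\rho)}$. By Jensen's inequality, $Q(\mathcal E)\log\{1/P^*(\mathcal E)\}$ is at most the relative entropy plus $\log2$. From (39),

$$\tilde P(\mathcal E)\ge\exp\{-mI(t_1/m)-\psi(t_2)-\eta\rho/2\}.\tag{40}$$

The strips between the cores remain. Divide them into cubes of side $b$, and let $Y_i\ge0$ be the integral of $n(f_n-w_b*\tilde f)^2a$ over the $i$th cube. The fourth moment formula for a Poisson integral bounds $E^*Y_i^2$ by $Cm$ times the $\tilde F$-measure of the concentric cube of side $2b$. Hence $\sum E^*Y_i^2\le Cm/L$, with $C$ independent of $L$.

Sort the cubes into $3^d$ classes by their coordinates modulo $3$. Within a class the $Y_i$ are independent under $P^*$, and the upper bound in (21) holds by the same argument as before. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the exponential Chebyshev inequality gives

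$$\tilde P\Big(\sum(Y_i-E^*Y_i)\le-\eta t/3\Big)\le C\exp\{-cL\eta^2t^2/m\}.$$

By (28), the part of the linear statistic in (37) that comes from $G^c$ exceeds $\eta t/2$ in modulus with probability at most $2\exp\{-cL\eta^2\bar\rho\}$. In both bounds $c$ is independent of $L$. For large $L$, (27) shows that both are of smaller order than (40). This proves (37).

G. *The bias, and the proof of Theorem 2.* The bias is removed by completing a square. Let $t$ be as in Theorem 2, and write $\rho=\rho_n(t)$ and $\Gamma=\Gamma_n$. Fix a small $\varepsilon$, with $1/\varepsilon$ an integer, and put $\theta_1=(1-\varepsilon)\theta_0$.

Let $\theta^*$ be the largest $\theta\le\theta_1$ for which $\theta\Gamma'(\theta)-\Gamma(\theta)\le2\rho$. The left side equals $K_n(\Gamma'(\theta))$ and is at least $D\theta^2/2$. So by (27), for $\theta\le\theta^*$,

$$D\theta^2\le Ct^2/\sigma^2,\qquad D\theta\le Ct.\tag{41}$$

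For such $\theta$ take $\phi=\theta\chi_\theta$, as Lemma 3 permits, and write $P_\theta,E_\theta,\tilde W_\theta$ for $\tilde P,\tilde E,\tilde W$. Since $g+2H\phi=\chi_\theta$, expanding the square gives

$$W_n-B=n\int(f_n-w_b*\tilde f)^2a+Y_\theta^\circ,$$

where

$$Y_\theta^\circ=\sum_i\chi_\theta(X_i)-n(\phi,H\phi)=\Gamma'(\theta)+\sum_i[\chi_\theta(X_i)-E_\theta\chi_\theta(X_i)].\tag{42}$$

The second equality follows by differentiating $\Gamma(\theta)=\frac12n\theta^2(g,\chi_\theta)$. The mean (19) differs from its value at $\theta=0$ by $O(1+m\|\phi\|)$, which is $O(1+t\lambda^{-1/2})$ by (41). Thus

$$W_n-EW_n=\tilde W_\theta+Y_\theta^\circ+o(t),\tag{43}$$

with a nonrandom remainder.

Put $Y_0=Y_0^\circ$, and for $\theta>0$ define $Y_\theta$ by

$$dP_\theta/dP=\exp\{\theta Y_\theta-\Gamma(\theta)\}.\tag{44}$$

Since $\Gamma(\theta)=\frac12n\|\phi\|^2-n\theta(\phi,H\phi)$,

$$Y_\theta^\circ-Y_\theta=\theta^{-1}\Big\{\sum_i[\phi-\log(1+\phi)](X_i)-\tfrac12n\|\phi\|^2\Big\}.$$

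Under $P$ or $P_\theta$ this has mean $o(D\theta)=o(t)$ and variance $o(D)$, and its summands tend uniformly to zero. By (28), for each $\eta>0$ and under either law,

$$|Y_\theta^\circ-Y_\theta|\le\eta t\quad\text{except with probability }O(e^{-4\rho}).\tag{45}$$

*The upper bound.* Consider the grid $\theta=i\theta^*/k$, $0\le i\le k$. Between neighboring points, $\Gamma'(\theta)$ and $n(\phi,H\phi)$ change by at most $CD\theta^*/k\le Ct/k$. The change in $\chi_\theta$ has squared norm at most $CD/(nk^2)$. Choose $k$ large and fixed. By (28), (43) and (45), outside an event of probability $O(e^{-2\rho})$ two things hold. The quantity $Y_\theta-\Gamma'(\theta)$ changes by at most $\varepsilon t$ between neighboring points, and $|W_n-EW_n-\tilde W_\theta-Y_\theta|\le\varepsilon t$ at every grid point.

Suppose now that $W_n-EW_n\ge t$. If $Y_0\le0$, then $\tilde W_0\ge t$, and Lemma 7 applies, with $\rho_n^0\ge\rho_n$. If $\theta^*<\theta_1$, the event $Y_{\theta^*}>\Gamma'(\theta^*)$ has probability at most $e^{-2\rho}$, by (44).

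In the remaining cases either $Y_\theta-\Gamma'(\theta)$ passes from a positive to a nonpositive value along the grid, or $\theta^*=\theta_1$ and $Y_{\theta_1}>\Gamma'(\theta_1)$. Consider the boundedly many pairs $(\theta,y)$ of two kinds: $\theta$ is a grid point and $y=\Gamma'(\theta)$; or $\theta=\theta^*=\theta_1$ and $y=\Gamma'(\theta_1)+i\varepsilon t$, with $0\le i\le1/\varepsilon$. For one of these pairs, either $y\le Y_\theta\le y+\varepsilon t$ or $Y_\theta\ge y\ge t$.

In each pair, $\theta$ maximizes $\theta y-\Gamma(\theta)$ over $[0,\theta_1]$. By convexity this maximum is at least $(1-\varepsilon)K_n(y)$. If $y\ge(1-3\varepsilon)t$, (44) bounds the probability of the event by $e^{-(1-\varepsilon)K_n(y)}$. Otherwise it gives the bound

$$e^{-(1-\varepsilon)K_n(y)}\,P_\theta(\tilde W_\theta\ge(1-2\varepsilon)t-y).$$

The level here is at least $\varepsilon t$, so Lemma 7 applies. Altogether

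$$P(W_n-EW_n\ge t)\le C\exp\{-(1-\varepsilon)\rho_n((1-3\varepsilon)t)\}.$$

By (25) this is the required upper bound.

*The lower bound when $t=o(nm)$.* Take a minimizer in (11). Transfer to $t_2$ any excess of $t_1$ over $m\Lambda'(\theta_1)$ and any excess of $t_3$ over $\Gamma'(\theta_1)$. Each unit transferred saves at least $\theta_1$ and costs at most $\theta_0$. The sum in (11) therefore remains at most $\rho/(1-\varepsilon)$.

Pass to a subsequence along which the ratios $t_i/t$ converge, and replace by zero any $t_i$ that is $o(t)$. Then $t_3=\Gamma'(\theta)$ with $\theta\le\theta^*$, where $\theta=0$ if $t_3=0$. Since $\theta t_3\le2K_n(t_3)$, we have $\theta t\le C\rho$.

Apply Lemma 8 under $P_\theta$, with $\chi=\chi_\theta$, and remove the exceptional event in (45). On what is left, (42)–(44) give

$$W_n-EW_n\ge(1-3\eta)t,\qquad\log(dP_\theta/dP)\le K_n(t_3)+2\eta\theta t .$$

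Taking $\eta$ small, we obtain $P(W_n-EW_n\ge(1-\varepsilon)t)\ge e^{-(1+2\varepsilon)\rho}$. Now replace $t$ by $t/(1-\varepsilon)$ and use (25).

*The lower bound when $t\asymp nm$.* Here $t/\sigma^2\to\infty$ and $\psi(t)=o(t)$. By (23), (25) and (26),

$$\rho\sim\psi(t)\sim(\lambda t/\alpha)^{1/2}\log m .$$

Let $k=\lceil(1+\varepsilon)(\lambda t/\alpha)^{1/2}\rceil$. For small $\varepsilon$ we have $k\le n$, because $\limsup t/(nm)<\alpha$. Choose $x\in\mathcal X$ with $a(x)$ near $\|a\|_\infty$, and a small $\delta$. The points $X_1,\dots,X_k$ all lie within $\delta b$ of $x$ with probability at least $(c/m)^k$.

On that event, continuity of translation shows that the $L^2(a\,dx)$ norm of $n^{-1/2}\sum_{i\le k}w_b(\cdot-X_i)$ is at least

$$(1-\varepsilon/2)\,k\,(\alpha/\lambda)^{1/2}\ge(1+\varepsilon/4)\,t^{1/2}.$$

The rest of $n^{1/2}(f_n-f)$ is independent of the event and has expected norm $O(n^{1/2})=o(t^{1/2})$. Since $EW_n=O(n)=o(t)$, it follows that $P(W_n-EW_n\ge t)\ge\frac12(c/m)^k$. As $\varepsilon$ is arbitrary, Theorem 2 is proved.

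H. *The transition.* We turn to Corollary 2. In both parts $t=\sigma x=O(\sigma^2)=o(nm)$, so Theorem 2 applies.

For (i), use

$$\rho_n(t)\le\psi(t)\le\min\{\theta_0t,\ C_1(\lambda t)^{1/2}\log(2+t/\lambda)\}.$$

Let $x=CR_n$. If $R_n=\sigma$, the first bound is $\theta_0CR_n^2$. Otherwise the second is at most $C_2C^{1/2}\log(2+C)R_n^2$. For large $C$ both are below $x^2/5$.

For (ii), we have $t=o(\sigma^2)$ and $\log(t/\lambda)\sim\frac23\log(\sigma^2/\lambda)$. By (23) and (26),

$$\frac{\Theta_n((1-z)t)}{x^2/2}\to(1-z)^2,\qquad\frac{\psi(zt)}{x^2/2}\to\Big(\frac{32z}{27\tau^3}\Big)^{1/2}.$$

The convergence is uniform in $z\in[0,1]$ by monotonicity, and (12) follows. The minimum equals $1$ exactly when $(32/(27\tau^3))^{1/2}$ is at least $\max_zz^{1/2}(2-z)=(32/27)^{1/2}$, that is, when $\tau\le1$.

**3. A comparison of the true and the normal tail.** Consider the setting of [11]. Let $d=2$, let $f$ be positive on the plane with bounded derivatives up to order two, let $w$ be symmetric and satisfy A1 and A2, and let $a\ge0$ be bounded and integrable. Then

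$$D=O(nb^4),\qquad EW_n=b^{-2}\int fa\int w^2+O(1+nb^4).$$

If $b=o(n^{-1/5})$, the statistic of [11, Theorem 1] is $b\sigma T_n+o(1)$, with $b^2\sigma^2\to2c_2$. That theorem is thus the case of fixed $x$ in (6).

By Corollary 1, the normal tail is relatively accurate for $T_n$ when $x=o(b^{-1/3})$, and not when $x\asymp b^{-1/3}$. Farther out the behavior depends on $nb^4$, a quantity that plays no part in the limit law. If $nb^4\to0$, the exponent $x^2/2$ remains correct up to

$$x_n^*\sim\Big\{\frac{3(2c_2)^{1/2}}{8\alpha}\,nb\,\log^2(nb^4)\Big\}^{1/3}.$$

At that point the minimizer in (12) jumps from $0$ to $\frac23$, and beyond it the normal tail is too small even on the logarithmic scale. If $nb^4\to\infty$, then $R_n=\sigma$, and the normal exponent is correct for all $1\ll x=o(b^{-1})$.

For larger bandwidths the bias enters. Return to general $d$, and suppose that $b^{-2}a(Ef_n-f)\to a\beta$ in $L^2$, as happens for smooth $f$ and a second order kernel. Then $b^{-2}g\to2(a\beta-\int a\beta f)$ in $L^2(F)$, and $H_0$ converges strongly to multiplication by $af$. With Lemma 3 this gives, for $\theta<\theta_0$,

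$$\frac{\Gamma_n(\theta)}{nb^4}\to2\theta^2\min_{c\in R}\int\frac{(a\beta-c)^2f}{1-2\theta af}\,dx .$$

At the usual bandwidth $b\asymp n^{-1/(d+4)}$ one has $nb^4\asymp m$, so $\Gamma_n$ is in general of the same order as $m\Lambda$. The minimization over $c$ arises because the sample size is fixed.

Several of the devices used here are borrowed. Poissonization, with large blocks separated by thin strips, is the method of [11], where the suggestion to Poissonize is credited to Bickel. Diagram formulas for Poisson integrals are treated in [9] and [13], and the links in (17) imitate the cluster expansions of statistical mechanics. The separation of large from small summands in Lemma 7 follows the practice for Weibull tails going back to [8]. The change of density in G is the analogue of a Cameron–Martin shift.

Beyond the zone of Theorem 1, only the upper tail is obtained, and only on the logarithmic scale. Random bandwidths and the independence statistic of [11, Theorem 2] are not treated.
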